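# Score-Based Causal Discovery when the Noise Depends on the Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score criterion behind NoGAM recognizes the leaves of a causal graph when every noise term is independent of all its parents. We show that almost all of this independence can be dropped. The noise of a node with $m$ parents may change its entire distribution, in an unknown way, through up to $m-1$ unknown functions of those parents. With $m$ functions the model would be vacuous. We prove that a node is a leaf exactly when a statistic of the conditional covariance of the score vanishes, so that the whole graph is identifiable. This holds for every noise family with almost every mechanism, and for almost every noise family with every mechanism that meets an explicit nonlinearity condition. The NoGAM lemma follows from the case of zero functions. For noise that depends only on the signal, we also classify the local exceptions.

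## 1 Introduction

Without restrictions on the structural equations, observational data determine a causal graph at best up to Markov equivalence. A standard restriction is the additive noise model, or ANM (Hoyer et al., 2009; Peters et al., 2014). Rolland et al. (2022) showed that for Gaussian noise the score $\nabla\log p$ reveals the leaves of an ANM. Montagna et al. (2023) removed Gaussianity: the main result behind their algorithm NoGAM says that a node is a leaf if and only if its score is a function of its regression residual. Montagna et al. (2025) extended this to all restricted ANMs, including linear ones.

Other work lets the noise vary with the parents in a prescribed way:

- through a scale factor (Immer et al., 2023; Lin et al., 2025; Xia et al., 2026);
- through an output distortion (Zhang and Hyvärinen, 2009);
- within a specified parametric family (Bodik and Chavez-Demoulin, 2023) or velocity class (Xi et al., 2025);
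- through an exponential tilt (Song et al., 2026).

The closest models to ours are those of Chicharro et al. (2019), where additivity holds conditionally on some parents, and Chicharro et al. (2020), who derive orientation rules from sufficient statistics under an extended faithfulness assumption.

We do not prescribe how the noise changes. Its variance, skewness, tails and number of modes may all depend on the parents. Roughly, we ask only that its law stay constant along **one** direction in parent space, where an ANM asks this of **every** direction. That direction is unknown and may vary from point to point. We obtain a leaf criterion for this class and prove that its nondegeneracy requirement holds generically.

Section 2 defines the model, and Section 3 shows how NoGAM fails on it. Section 4 derives the criterion and states the theorems. Section 5 turns it into a procedure that recovers the graph. The longer proofs are in the appendices.

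## 2 Background knowledge

**Model definition.** Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,d\}$. Write $\mathrm{PA}_j$ for the parents of $j$, and $\mathrm{ND}_j$ for its non-descendants other than $j$. We consider

$$X_j=f_j(X_{\mathrm{PA}_j})+N_j,\qquad p(N_j=w\mid X_{\mathrm{ND}_j})=\exp Q_j\big(w,\,t_j(X_{\mathrm{PA}_j})\big). \tag{1}$$

Here $f_j$ is the *mechanism*, $t_j$ takes values in $\mathbb R^{r_j}$, and $Q_j:\mathbb R^{1+r_j}\to\mathbb R$ is the *noise family*. All three are unknown and of class $C^3$. We assume causal minimality: the conditional law of $X_j$ depends on each parent. The ANM is the case $r_j=0$.

**Identifiability assumptions.** If $t_j$ is the identity, (1) describes any smooth positive conditional density. For $d=2$, one such equation can already reverse the edge. The following assumption excludes this. It concerns the Jacobian $Dt_j$.

**Assumption 1.** For each non-root $j$, at almost every value of its parents, at least one of the following holds.

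- **(S)** The signal can move while the noise law stays fixed: some $\xi\in\ker Dt_j$ has $\xi\cdot\nabla f_j\neq0$.
- **(P)** Each parent can move while the noise law stays fixed: for each $l\in\mathrm{PA}_j$, some $\xi\in\ker Dt_j$ has $\xi_l\ne0$.

Every ANM satisfies (P). For $r_j=1$, the assumption holds whenever $\nabla f_j$ has at least two nonzero entries almost everywhere. This covers location-scale, post-nonlinear and generalized linear equations with two or more parents. With a single parent, it forces independent noise.

A *random perturbation* of a function $F$ is $F+\chi G$. Here $G$ is a centered Gaussian process with RBF kernel, and $\chi$ is any smooth positive function, however small. "Almost every" function refers to such perturbations, in the spirit of prevalence (Hunt et al., 1992). The spectral density of $G$ is positive. Hence the values and derivatives up to order two of $F+\chi G$, at finitely many distinct points, form a nondegenerate Gaussian vector. In particular, by Fubini's theorem, a randomly perturbed $f_j$ almost surely satisfies (S) almost everywhere as soon as

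$$r_j\le|\mathrm{PA}_j|-1 .$$

A *last child* of $i$ is a child $j$ such that no other child of $i$ descends from $j$. Every non-leaf has one. For such an edge, write $x=x_i$, $y=x_j$ and $z=x_{\mathrm{ND}_j\setminus\{i\}}$. Let $\ell(x,z)$ be the log-density of $X_{\mathrm{ND}_j}$, and put

$$K(x,y,z)=\ell(x,z)+Q_j\big(y-f_j(x,z),\,t_j(x,z)\big). \tag{2}$$

**Condition 1.** At some point, $K_{xy}\ne0$ and $\partial_x(K_{xx}/K_{xy})\ne0$.

For an ANM, the vanishing of the last derivative is the differential equation of Hoyer et al. (2009). Thus every restricted ANM (Peters et al., 2014, Definition 27) satisfies Condition 1. The next condition involves neither the noise family nor the law of the causes.

**Condition 2.** There is an open box $I\times Z$ on which $\partial_xf_j\neq0$ and the following holds for every $z\in Z$. If $\xi\in\mathbb R^{\mathrm{PA}_j}$ and $\tau\in\mathbb R$ satisfy

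$$\xi\cdot\nabla f_j(x,z)=\tau,\qquad Dt_j(x,z)\,\xi=0\qquad\text{for all }x\in I,$$

then $\tau=\xi_i=0$.

It suffices that $1$ and the functions $\partial_lf_j$, $l\in\mathrm{PA}_j$, be linearly independent along one segment in the $x$-direction on which $\partial_xf_j\ne0$. For a single parent, this says that $f_j$ is not affine.

**Problem definition.** We want to recover $\mathcal G$ from the law of $X$ by repeatedly finding and removing a leaf. Let $s=\nabla\log p$, and let $X_{-i}$ denote all variables except $X_i$. Define

$$R_i=X_i-\mathbf E[X_i\mid X_{-i}],\qquad \Delta_i=\mathbf E\big[(s_i-\mathbf E[s_i\mid R_i])^2\big],$$

assuming the needed moments whenever these quantities appear. Lemma 1 of Montagna et al. (2023), as extended by Montagna et al. (2025), states that in a restricted ANM

$$\Delta_i=0\iff X_i\text{ is a leaf}. \tag{3}$$

## 3 Limitations of the independent noise assumption

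NoGAM selects a minimizer of $\Delta_i$. One might hope that this choice survives a mild dependence between noise and parents.

**Proposition 1.** *Suppose that for no leaf $l$ are the conditional laws of $X_l$ given its parents almost surely translates of one law. Then, after a change of unit of a single variable, every minimizer of $\Delta_i$ is a non-leaf.*

*Proof.* If $\Delta_l=0$, almost all conditional densities of $R_l$ have the same logarithmic derivative, so they coincide. Hence $\Delta_l>0$ at every leaf. Replacing a non-leaf $X_i$ by $cX_i$ divides $\Delta_i$ by $c^2$ and leaves the other statistics unchanged. Take $c$ large. ∎

**Example 1.** Let $U_1,U_2,U_3$ be independent standard Gaussians. Let $f_2,f_3$ have bounded derivatives, and set

$$X_1=U_1,\qquad X_2=f_2(X_1)+U_2,\qquad X_3=f_3(X_1,X_2)+e^{\epsilon\tanh(X_1+X_2)}U_3 .$$

The graph is complete, so its Markov equivalence class contains every ordering. For each $\epsilon\ne0$, NoGAM picks a wrong leaf in suitable units, even with the exact score. The criterion below recovers this graph, in any units, for almost all $f_2,f_3$.

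## 4 Causal discovery via the covariance of the score

### 4.1 Score function along a coordinate line

Fix $x_{-i}$ and let only $x_i$ vary. Define the $d\times d$ matrix and the subspace

$$C_i=\operatorname{Cov}\big(s(X)\mid X_{-i}=x_{-i}\big),\qquad \mathcal S_i=\operatorname{span}\{\nabla s_i(x_i,x_{-i}):x_i\in\mathbb R\}.$$

A vector $\xi$ lies in $\ker C_i$ exactly when $\xi\cdot s$ is constant along the line. Since $\partial_i s=\nabla s_i$,

$$\ker C_i=\mathcal S_i^{\perp}. \tag{4}$$

Only this kernel matters below. If $s$ is not square integrable, reweight the conditional law by $(1+\|s\|^2)^{-1}$, which preserves (4).

For a leaf, $s_i=\partial_wQ_i(x_i-f_i,t_i)$, where $f_i$ and $t_i$ do not involve $x_i$. Therefore

$$\boxed{\ \xi_i=\xi\cdot\nabla f_i\ \text{ and }\ Dt_i\,\xi=0\quad\Longrightarrow\quad\xi\in\ker C_i\ } \tag{5}$$

For independent noise, this linear relation underlies the score update of Sanchez et al. (2023). Reading low-dimensional structure from outer products of gradients is classical in dimension reduction (Samarov, 1993).

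### 4.2 Residuals of the score entries

Predict $s_j$ by an affine function of the other score entries, with coefficients depending on $x_{-i}$. The residual variance is

$$V_{ij}=\min\{\xi^\top C_i\,\xi:\ \xi_j=1\}.$$

Write $\mathbf e_j$ for the $j$-th coordinate vector. The minimum is attained, so (4) gives

$$V_{ij}>0\iff \xi_j=0\text{ for all }\xi\in\mathcal S_i^\perp\iff\mathbf e_j\in\mathcal S_i. \tag{6}$$

Let $\lambda_k(C_i)$ be the $k$-th largest eigenvalue, with $\lambda_k=0$ for $k>d$. For an integer $r\ge0$, our statistic is

$$\Lambda_i^{(r)}=\mathbf E\Big[\min\big\{V_{ii},\ \max_{j\ne i}V_{ij}\big\}\Big]+\mathbf E\big[\lambda_{r+2}(C_i)\big],$$

where an empty maximum is zero. The second term uses a bound $r$ on the number of noise parameters. Taking $r=d$ removes that term and requires no such knowledge.

**Discussion.** At a leaf, (5) imposes at most $1+\operatorname{rank}Dt_i$ linear constraints, which bounds the rank of $C_i$. Under (S), it supplies a kernel vector with $\xi_i\ne0$, so $V_{ii}=0$. Under (P), or if there are no parents, it gives $V_{ij}=0$ for every $j\ne i$. We must show that a child destroys these relations.

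### 4.3 Identifying leaf nodes

Say that a function of $(x,y)$ has *finite rank* if each component is a finite sum of products $a(x)b(y)$ of continuous functions. Call a noise family $Q$ *free* if no identity

$$c(x,y)\cdot\nabla Q\big(y-f(x),\,t(x)\big)=c_*(x,y) \tag{7}$$

holds on an open rectangle, with $f,t$ continuous, $f$ nonconstant, $c,c_*$ of finite rank, and $c$ nowhere zero. Adding a $C^1$ function of $t$ to $Q$ does not affect freeness, so normalizing constants can be ignored.

**Proposition 2.** *A random perturbation of any $Q$ is almost surely free. Moreover, for every $r\ge0$ the following family is free:*

$$Q(w,t)=-\sqrt{1+w^2}-\sum_{k=1}^r e^{t_k}\sqrt{(k+1)^2+w^2}.$$

Our main result is the following.

**Theorem 1.** *Let $X$ follow (1) under Assumption 1, and let $r$ be an upper bound on the ranks of all Jacobians $Dt_k$. If $X_i$ is a leaf, then $\Lambda_i^{(r)}=0$. If $X_i$ has a last child $X_j$, then $\Lambda_i^{(r)}>0$ in each of the following cases.*

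- **(a) Every noise family.** *The mechanism $f_j$ is randomly perturbed, and all other functions in the model are arbitrary and fixed. The conclusion holds almost surely.*
- **(b) Fixed mechanisms.** *$Q_j$ is free and the edge satisfies Condition 2. All other equations are arbitrary.*
- **(c) Independent noise.** *$r=0$ and the edge satisfies Condition 1.*

*Thus, when each non-leaf has a last child of one of these kinds,*

$$\boxed{\ \Lambda_i^{(r)}=0\iff X_i\text{ is a leaf}\ }$$

The theorem is proved in Appendix A, and Proposition 2 in Appendix B.

**Discussion.** Case (c) implies (3). Leaves of an ANM clearly have $\Delta_i=0$. Conversely, suppose $\Delta_i=0$. Then almost every section $s_i(\cdot,x_{-i})$ is a translate of one $C^2$ function $h$. For each $a$, the map

$$\mathbf x\mapsto\big(s_i(\mathbf x),\,s_i(\mathbf x+a\mathbf e_i)\big)$$

sends almost every point into the null set $\{(h(u),h(u+a)):u\in\mathbb R\}$. It is therefore nowhere a submersion, and $\dim\mathcal S_i\le1$. By (4) and (6), $\Lambda_i^{(0)}=0$, so $X_i$ is a leaf.

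Case (a) raises the admissible number of noise parameters from $0$ to $|\mathrm{PA}_j|-1$. Section 2 shows that it cannot be raised further. This case includes Gaussian process mechanisms, the benchmark used for NoGAM.

Condition 2 cannot be omitted from (b). Let $X_3=a(X_1)+b(X_2)+N_3$, with $X_1,X_2,N_3$ independent and $b'\ne0$. The law of $X_1$ given the other variables depends only on $x_3-b(x_2)$. It is itself an equation of type (1) satisfying (P), so $\Lambda_1^{(1)}=0$ whatever the noise. For this reason, the procedure in Section 5 tries small values of $r$ first.

### 4.4 Signal-dependent noise

When the noise law depends only on the signal, the exceptions can be described with no genericity assumption. Suppose that $t_j=f_j$ for all $j$ and that the noise is conditionally centered. Give the NoGAM regression one more input:

$$\Delta_i^*=\mathbf E\big[(s_i-\mathbf E[s_i\mid R_i,X_i])^2\big]\le\Delta_i .$$

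At a leaf, $s_i=\partial_wQ_i(R_i,X_i-R_i)$, so $\Delta_i^*=0$.

For a non-leaf $i$ with last child $j$, put $f=f_j$ and $q(y,\theta)=Q_j(y-\theta,\theta)$. Write $\simeq$ for equality up to a function of $x$ plus a function of $z$.

**Theorem 2.** *Let all model functions be $C^\infty$, let $f_x$ and $q_{y\theta}$ be nonzero on dense sets, and let $\mathbf E[X_i\mid X_{-i}]$ be $C^1$. Suppose $\Delta_i^*=0$. Then, near each point of a dense open set, one of the following rows holds.*

| | $q(y,\theta)$ | Mechanism | Law of the causes |
|---|---|---|---|
| 0 | arbitrary | $f=T$ | $\ell\simeq0$ |
| 1 | $W(\eta-\phi)+b-\psi$ | $\phi(f)=T+\beta$ | $\ell-\psi(f)\simeq0$ |
| 2 | $\eta\phi+b-\psi$ | $\phi(f)=\alpha T+\beta$ | $\ell-\psi(f)\simeq\gamma T$ |
| 3 | $\nu\log\lvert\eta-\phi\rvert+b-\psi$ | $\phi(f)=\dfrac{\alpha T+\beta}{\gamma T+\delta}$ | $\ell-\psi(f)\simeq\nu\log\lvert\gamma T+\delta\rvert$ |

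*Here $\eta(y)$ and $\phi(\theta)$ are local coordinates, $b=b(y)$, $\psi=\psi(\theta)$ and $T=T(x)$. The coefficients $\alpha,\beta,\gamma,\delta$ depend on $z$, $W$ is a function of one variable, and $\nu$ is constant. Conversely, in each row $s_i$ locally depends on $x_{-i}$ through a single scalar, as it does at a leaf.*

**Discussion.** Suppose that no non-root noise family locally has one of the forms 1–3. Then $\Delta_i^*=0$ at a non-leaf forces $s_i$ to depend on $(x_i,x_j)$ alone. So for every node whose score involves at least two other variables, $\Delta_i^*=0$ if and only if it is a leaf. No nonlinearity of the mechanisms is needed. Appendix C proves the theorem and checks this hypothesis for Gaussian noise of variance $e^{\epsilon f_j}$, for every $\epsilon\ne0$.

## 5 Method

**Algorithm 1.** Repeat the following steps until no variable remains.

1. Compute the score of the remaining variables.
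2. Find the least $r$ for which some node $l$ has $\Lambda_l^{(r)}=0$, and choose such an $l$.
3. Declare its parents to be the nodes $k\neq l$ with $\partial_ks_l\not\equiv0$.
4. Remove $X_l$.

**Corollary 1.** *Let $X$ follow (1) under Assumption 1. Suppose that each non-root $j$ either has an independently perturbed mechanism, or has free noise and satisfies Condition 2 on all incoming edges. Then, almost surely, Algorithm 1 returns $\mathcal G$, and no model (1) satisfying Assumption 1 on another graph has the same law. The algorithm also returns $\mathcal G$ for every restricted ANM.*

*Proof.* Removing a leaf keeps all other equations and preserves the hypotheses. There are finitely many resulting submodels. Conditioning on the other mechanisms where needed, Theorem 1 therefore holds almost surely in all of them at once.

In cases (a) and (b), Appendix A shows that the first term of $\Lambda_i^{(r)}$ is positive at every non-leaf, whatever $r$ is. Leaves pass at $r=d$, so step 2 selects a leaf. In a restricted ANM, leaves pass already at $r=0$, and case (c) applies.

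For a leaf, $s_l$ determines its conditional density and conversely. By minimality, step 3 returns its parents.

Finally, a leaf of a competing model has $\Lambda_l^{(d)}=0$. In cases (a) and (b), it is therefore a leaf of $\mathcal G$, with the same parents. Remove it and use induction. ∎

### 5.1 Algorithmic complexity

For real-analytic models, finitely many exact score values decide step 2. Draw one sample $\mathbf x$ and independent Gaussian offsets $a_1,\dots,a_d$. Let $M_i$ have rows $s(\mathbf x+a_k\mathbf e_i)-s(\mathbf x)$.

Each minor of $M_i$ is analytic in $(\mathbf x,a)$, so it vanishes either identically or on a null set. Almost surely, each set of columns of $M_i$ thus has the rank that the same columns of $C_i$ have almost everywhere. Also, $V_{ij}>0$ exactly when deleting column $j$ lowers the rank. Finding a leaf therefore costs $d^2+1$ score evaluations and $O(d^2)$ rank computations. It needs no regression of $X_i$ on the other variables.

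## 6 Conclusion

The score identifies leaves under a much weaker assumption than independent noise. Generically, one direction of invariance per equation determines the whole graph, and with none the model is unrestricted. Equations with a single parent remain additive in Theorem 1, so it does not replace the bivariate theory of location-scale or post-nonlinear models. All results concern the population distribution. Finite-sample guarantees and an experimental evaluation remain to be supplied.

## Appendix A. Proof of Theorem 1

The statement for leaves was proved in Section 4.2.

Let $j$ be a last child of $i$, and abbreviate $f=f_j$, $t=t_j$, $Q=Q_j$. The equations of the descendants of $j$ do not involve $x_i$. Hence $s_i=K_x$, with $K$ as in (2). Put $H_l=\partial_ls_i$, regarded as a function of $x$ with parameters $(y,z)$. Then

$$\xi\in\mathcal S_i^\perp\iff\sum_l\xi_lH_l\equiv0 .$$

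Linear independence of finitely many functions is witnessed by a determinant of their values, so it persists under small changes of $(y,z)$. In particular, $\dim\mathcal S_i$ is lower semicontinuous. Every nonempty open set has positive probability, because $p>0$.

For (a) and (b), we find a nonempty open set on which every $\xi\in\mathcal S_i^\perp$ has $\xi_i=\xi_j=0$. By (6), the first term of $\Lambda_i^{(r)}$ is then positive.

**Case (a).** Let $A=\mathrm{PA}_j\cup\{j\}$, which contains $i$. For $l\notin A$, the function $H_l=\partial_l\ell_x$ involves neither $f$ nor $y$. Choose $z_0$ maximizing the dimension of the span of these functions. Let $(H_l)_{l\in B}$ be a basis chosen among them. By maximality, it remains a basis for $z$ near $z_0$.

Fix a rational $y$ and distinct rationals $x_1,\dots,x_d$, and set

$$h_l=\big(H_l(x_a,y,z_0)\big)_{a\le d}\in\mathbb R^d .$$

Differentiating (2) gives

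$$H_j=-f_xQ_{ww}+t_x\cdot Q_{wt},\qquad H_l=-f_{xl}\,Q_w+E_l\quad(l\in\mathrm{PA}_j),$$

where $E_l$ involves $f$ only through its value and gradient.

Condition on the values $f(x_a,z_0)$. Call the choice of rationals *good* if $Q_wQ_{ww}\ne0$ at all $d$ corresponding arguments. Goodness is determined by the conditioned values.

For a good choice, $h_j$ has a conditional density, since the derivatives $f_x(x_a,z_0)$ do. Given also the gradients of $f$ at these points, $(h_l)_{l\in\mathrm{PA}_j}$ has a conditional density, since the second derivatives do. Thus $(h_l)_{l\in A}$ has a joint conditional density. The vectors $(h_l)_{l\in B}$ are deterministic, and $|A|+|B|\le d$. Almost surely, therefore, $(h_l)_{l\in A}$ is linearly independent modulo their span. By countability, this holds simultaneously for all good choices.

A good choice exists for every realization of $f$. Indeed, $Q(\cdot,t)$ is the logarithm of a probability density, so it is not affine, and $Q_wQ_{ww}\neq0$ somewhere. Take the $x_a$ close together and choose $y$ accordingly.

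It follows that the functions $(H_l)_{l\in A\cup B}$ are linearly independent at $(y,z_0)$, and hence nearby. There, take a relation $\sum_l\xi_lH_l\equiv0$ and express the terms with $l\notin A$ in the basis indexed by $B$. Independence gives $\xi_l=0$ for all $l\in A$.

**Case (b).** Take $I\times Z$ from Condition 2. Within $\{z\in Z\}$, choose an open set on which $\dim\mathcal S_i$ is constant. A neighborhood of a point of maximal dimension will do. On this set, $\mathcal S_i$ is locally spanned by the gradients $\nabla s_i$ at fixed values of $x$, so it varies continuously.

Fix a point $(y_0,z)$ of this set and $\xi\in\mathcal S_i^\perp(y_0,z)$. Let $\xi(y)$ be the orthogonal projection of $\xi$ onto $\mathcal S_i^\perp(y,z)$. Then $\xi(y)\cdot\nabla K(x,y,z)$ does not depend on $x$, and equals a continuous function $b(y)$. By (2), this is an identity of the form (7), with

$$c=\big(\xi_j(y)-\xi(y)\cdot\nabla f,\ \ Dt\,\xi(y)\big),\qquad c_*=b(y)-\xi(y)\cdot\nabla\ell .$$

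Both have finite rank, because $z$ is fixed.

If $c(x,y_0)\ne0$ for some $x\in I$, then $c$ is nowhere zero on a small rectangle, on which $f$ is nonconstant. This contradicts freeness. Hence $\xi\cdot\nabla f=\xi_j$ and $Dt\,\xi=0$ throughout $I\times\{z\}$. Condition 2 gives $\xi_i=\xi_j=0$.

**Case (c).** By Condition 1, the functions $H_i=K_{xx}$ and $H_j=K_{xy}$ are linearly independent at some $(y,z)$, and hence on an open set. There, $\lambda_2(C_i)>0$ by (4). ∎

## Appendix B. Proof of Proposition 2

**Random families.** We count parameters against equations. Suppose that (7) holds, with at most $n$ products in each component of $c$ and $c_*$. Fix $m>(r+2)(2n+1)$.

Choose $x_1,\dots,x_m$ with distinct values $f(x_a)$. Then choose $(y_1,\dots,y_m)$ outside finitely many hyperplanes, so that the $m^2$ points

$$P_{ab}=\big(y_b-f(x_a),\,t(x_a)\big)$$

are distinct. List the numbers $f(x_a)$, $t(x_a)$ and $y_b$, together with the values of all factors of $c,c_*$ at the $x_a$ and $y_b$. They form a vector $\zeta\in\mathbb R^L$, where

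$$L=m(r+2)(2n+1)<m^2 .$$

This vector lies in the open set $\Omega$ on which the $P_{ab}$ are distinct and all the vectors $c_{ab}=c(x_a,y_b)$ are nonzero. It is a zero of the map

$$\Phi:\Omega\to\mathbb R^{m^2},\qquad\Phi(\zeta)=\big(c_{ab}\cdot\nabla Q(P_{ab})-c_{*,ab}\big)_{a,b}.$$

For randomly perturbed $Q$, the map $\Phi$ is a $C^1$ Gaussian field. Its covariance is continuous and nonsingular at each $\zeta\in\Omega$. We show that it almost surely has no zero, by the usual argument for Bulinskaya's lemma (Azaïs and Wschebor, 2009).

On a compact cube in $\Omega$, the densities of $\Phi(\zeta)$ are uniformly bounded. Suppose that $\Phi$ has a zero in the cube and Lipschitz constant at most $k$ there. Then $|\Phi|\le k\delta$ at one of the $O(\delta^{-L})$ points of a $\delta$-net. This has probability $O(\delta^{m^2-L})$, which tends to zero with $\delta$. A countable union over $k$, cubes and $n$ finishes the argument.

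**The explicit family.** Suppose that (7) holds. Collect all its $y$-factors in a vector $b(y)$, so that it reads

$$b(y)\cdot A(x,y)=0 .$$

Each entry of $A$ is a function of $x$, multiplied either by $1$ or by a component of $\nabla Q(y-f(x),t(x))$.

Choose $y_0$ and $x_1,\dots,x_m$ such that the vectors $A(x_a,y_0)$ are independent, with $m$ maximal. For $y$ near $y_0$, the span of the $A(x_a,y)$ contains every $A(x,y)$. Let $\tilde b(y)$ be the projection of $b(y_0)$ onto the orthogonal complement of this span.

Replacing $b$ by $\tilde b$ gives another identity (7), whose coefficients $\tilde c,\tilde c_*$ agree with $c,c_*$ at $y_0$. For fixed $x$, these coefficients are rational functions of $y$ and of the radicals

$$\sqrt{(k+1)^2+(y-f(x_a))^2},\qquad 0\le k\le r,\quad a\le m .$$

Now take $x$ with $f(x)\notin\{f(x_1),\dots,f(x_m)\}$. Continue the identity analytically in $y$ around the complex point $f(x)+(k+1)\sqrt{-1}$. This changes the sign of the $k$-th radical in $\nabla Q(y-f(x),t(x))$ and changes nothing else.

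The radical with $k=0$ occurs only in $Q_w$, so subtracting the two identities shows that the coefficient of $Q_w$ vanishes. The same step for $k\ge1$ then shows that the coefficient of $Q_{t_k}$ vanishes. Thus $c(x,y_0)=0$, a contradiction. ∎

## Appendix C. Proof of Theorem 2

**A rank constraint.** Let $\mu=\mathbf E[X_i\mid X_{-i}]$. If $\Delta_i^*=0$, then $s_i$ is almost everywhere a function of $(x,\mu)$. Where $\nabla\mu\ne0$, take $\mu$ as a local coordinate. By continuity, $\nabla_{-i}s_i$ is parallel to $\nabla\mu$ for all $x$. Where $\mu$ is locally constant, $\nabla_{-i}s_i=0$. These two cases cover a dense set. So the vectors $\nabla_{-i}s_i(x,x_{-i})$, $x\in\mathbb R$, always span at most a line.

**Symmetries.** It suffices to find a row of the table on some box inside any given open set, so we shrink boxes freely. Put $\omega=q_{y\theta}$, the local dependence function of Holland and Wang (1987). Start where $f_x\,\omega\ne0$, and use $(\theta,y,z)$ as coordinates, with $\theta=f(x,z)$.

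Since $K_{xy}=f_x\omega\ne0$, the rank constraint gives smooth functions $v_l(y,z)$ with $K_{xz_l}+v_lK_{xy}=0$. Write $f_{z_l}=u_l(\theta,z)$ and integrate in $x$:

$$u_l\,q_\theta+v_l\,q_y=b_l(y,z)-\ell_{z_l}(x,z). \tag{8}$$

Call $(u(\theta),v(y))$ a *symmetry* if $uq_\theta+vq_y$ is a function of $\theta$ plus a function of $y$. For fixed $z$, each $(u_l,v_l)$ is a symmetry. The defining property is equivalent to

$$(u\omega)_\theta+(v\omega)_y=0. \tag{9}$$

Symmetries are thus Killing fields of the metric $\omega\,d\theta\,dy$, and we follow their classical analysis by curvature. Set

$$\kappa=\omega^{-1}\,\partial_\theta\partial_y\log|\omega| .$$

Divide (9) by $\omega$ and apply $\partial_\theta\partial_y$. This gives $(u\kappa\omega)_\theta+(v\kappa\omega)_y=0$, and hence

$$u\kappa_\theta+v\kappa_y=0. \tag{10}$$

After shrinking, either $\nabla\kappa$ is nowhere zero or $\kappa$ is constant. Once $q$ has been written as in the table, put $F=\phi(f)$ and $\tilde\ell=\ell-\psi(f)$. Equation (8) then holds in the coordinates $(\phi,\eta)$, with $F,\tilde\ell$ in place of $f,\ell$, and with $b-\psi$ dropped from $q$.

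**Nonconstant $\kappa$.** If all $u_l,v_l$ vanish on the box, (8) gives row 0. Otherwise take a nonzero symmetry $(u,v)$. If $u\equiv0$, then (9) makes $\omega$ a product of functions of one variable where $v\ne0$. This forces $\kappa=0$ there, a contradiction. Likewise $v\not\equiv0$.

Shrink so that $uv\ne0$, and define $\phi'=1/u$ and $\eta'=1/v$. Then $(\partial_\phi+\partial_\eta)q$ is a sum of functions of one variable. Integrating gives $q=W(\eta-\phi)+b-\psi$.

In particular, $\kappa$ is a function of $\eta-\phi$ with nonzero derivative. By (10), every symmetry has equal components in these coordinates, and so they are constant. Thus $F_{z_l}$ does not depend on $x$. By (8), neither does $\tilde\ell_{z_l}$. This is row 1.

**Zero $\kappa$.** Here $\omega=\eta'(y)\phi'(\theta)$, so $q$ has the form in row 2. Equation (9) becomes $u'+v'=0$. Hence $u=a_1\phi+a_0$ and $v=-a_1\eta+a_2$. With coefficients depending on $l$ and $z$, (8) gives

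$$F_{z_l}=a_1F+a_0,\qquad\tilde\ell_{xz_l}=-a_2F_x .$$

The first equation yields $F=\alpha T+\beta$, with $T=F(\cdot,z_0)$ for a fixed $z_0$. The second shows that $\tilde\ell_x/T'$ is a function of $x$ plus a function $\gamma(z)$. This is row 2.

**Nonzero constant $\kappa$.** By Liouville (1853), every nonvanishing solution of $\partial_\theta\partial_y\log|\omega|=\kappa\omega$ has the local form

$$\omega=\nu\,\frac{\eta'\phi'}{(\eta-\phi)^2},\qquad\nu=-2/\kappa .$$

So $q$ has the form in row 3. A symmetry satisfies $v-u=(\eta-\phi)(A(\phi)+B(\eta))$. Applying $\partial_\phi\partial_\eta$ gives $A'=B'$, so both are constant. It follows that $u$ and $v$ are the same polynomial of degree at most two. Equation (8) now gives

$$F_{z_l}=a_2F^2+a_1F+a_0,\qquad\tilde\ell_{xz_l}=-\nu a_2F_x .$$

Riccati equations have fractional linear flows, so $F=(\alpha T+\beta)/(\gamma T+\delta)$. Since $\partial_{z_l}\log|F_x|=2a_2F+a_1$, we also get

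$$\tilde\ell\simeq-\tfrac\nu2\log|F_x|\simeq\nu\log|\gamma T+\delta| .$$

This is row 3.

**The converse.** Substitute each row into $s_i=K_x$. The result depends on $(y,z)$ only through, respectively,

$$y,\qquad\eta-\beta,\qquad\alpha\eta+\gamma,\qquad\frac{\delta\eta-\beta}{\alpha-\gamma\eta},$$

with the last ratio inverted where its denominator vanishes. ∎

**Gaussian noise of variance $e^{\epsilon\theta}$.** Let $\epsilon\ne0$ and $D=1+\epsilon(y-\theta)$. Then $\omega=De^{-\epsilon\theta}$ and $\kappa=\epsilon^2e^{\epsilon\theta}D^{-3}$. Equation (10) reads

$$u(\theta)\,(D+3)=3v(y).$$

Differentiating in $y$ shows that $u$ is constant. Differentiating in $\theta$ then gives $u=0$, and so $v=0$. Each of the forms 1–3 has a nonzero symmetry, so this family has none of those forms on any rectangle.
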